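# Soft-constrained Schrödinger bridges with a random start: Lower bounds and sharp thresholds for the linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-constrained Schrödinger bridge replaces the terminal constraint by a penalty of weight $k$. Ma, Tan and Xu obtained the rate $1/k$ for its optimal controls, on the whole space for a Dirac initial law and on bounded sets for a general one. We determine how far this rate extends when the penalty is relative entropy or any other smooth Csiszár divergence. On bounded sets, it needs only two moments of the target. Along the controlled trajectories, in the $L^2$ norm of the control problem, it has sharp thresholds.

A Dirac start needs four moments of the target, and a Gaussian start needs exactly five. With $p<5$ moments, the optimal exponent for a Gaussian start is $(p-1)/4$. For sub-Gaussian marginals of scales $\sigma_0,\sigma_1$ and horizon $T$, the rate is linear when $\kappa=\sigma_0\sigma_1/T<3/2$. Beyond this value the optimal exponent is $\frac12+\frac1{2\kappa-1}$, even for smooth densities with two-sided Gaussian bounds. The exponents depend neither on the dimension nor on the divergence.

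*2020 Mathematics Subject Classification:* 49Q22, 60H10, 60J60, 93E20.

## 1 Introduction

A Schrödinger bridge turns samples from an initial law $\nu$ into samples from a target law $\mu$ by adding a drift of least energy to a reference diffusion. In data generation, $\nu$ is usually Gaussian. In transfer learning, it is another data distribution. Garg, Zhang and Zhou [12] proposed to relax the terminal constraint. For a Brownian reference, the resulting *soft-constrained Schrödinger bridge problem* (SCSBP) is to minimize
$$
J^k(\alpha)=\mathbb E\Big[\frac12\int_0^T|\alpha_t|^2dt\Big]+kG(\mathrm{Law}(X_T)),\qquad dX_t=\alpha_t\,dt+dW_t,\quad X_0\sim\nu,
$$
where $G\ge0$ vanishes only at $\mu$. Let $\widehat\alpha^k(t,x)$ be its optimal feedback, and let $\widehat\alpha(t,x)$ be that of the hard-constrained bridge.

Ma, Tan and Xu [16] obtained the estimate
$$
\int_0^T|\widehat\alpha^k(t,x)-\widehat\alpha(t,x)|\,dt\le \frac Ck \tag{1.1}
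$$
for penalties that dominate the pointwise gap between densities. When $\nu$ is a Dirac mass, their constant is independent of $x$, and they note that the linear rate also holds for the relative entropy penalty [16, Theorem 4.1 and Remark 4.3]. For general $\nu$, they assume Gaussian envelopes on both marginals and restrict $x$ to a ball [16, Theorem 6.4].

An estimate on balls does not control the error accumulated by the sampler. That error is
$$
\mathcal E_k:=\Big(\mathbb E\int_0^T|\widehat\alpha^k-\widehat\alpha|^2(t,X^{\widehat\alpha^k}_t)\,dt\Big)^{1/2}. \tag{1.2}
$$
This is the norm in which the control cost is measured, and $\mathcal E_k^2/2$ is the relative entropy between the two path laws. We ask whether $\mathcal E_k=O(1/k)$ survives the passage from a deterministic start to a random one. In general it does not, and we compute the loss.

### 1.1 Outline of the Main Results

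We treat every smooth Csiszár divergence $G$. This includes relative entropy in either direction, the squared Hellinger distance, and the $\chi^2$ and Jensen–Shannon divergences. Under the standing Assumption 2.1, the worst-case rates are as follows, where $\kappa=\sigma_0\sigma_1/T$.

| Initial law | Target | Worst-case exponent $\theta$ in $\mathcal E_k\approx k^{-\theta}$ | Linear rate on the whole class |
|---|---|---|---|
| Dirac | $p\ge2$ moments | $\min\{1,p/4\}$ | if and only if $p\ge4$ |
| Gaussian | $p\ge2$ moments | $\min\{1,(p-1)/4\}$ | if and only if $p\ge5$ |
| sub-Gaussian, scale $\sigma_0$ | sub-Gaussian, scale $\sigma_1$ | $1$ if $\kappa\le\frac32$, otherwise $\frac12+\frac1{2\kappa-1}$ | yes if $\kappa<\frac32$, no if $\kappa>\frac32$ |

The upper bounds are Theorems 5.1 and 6.2. The lower bounds are Theorems 5.2 and 6.3, and each uses marginals that do not depend on $k$. A rate faster than $1/k$ is impossible unless the uncontrolled process already has terminal law $\mu$ (Proposition 4.4).

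The loss cannot be seen in local estimates, in the terminal law, or in the value. Estimate (1.1) holds on every ball for all fully supported sub-Gaussian $\nu$, with only two moments of $\mu$ (Theorem 4.3). With four moments, the terminal laws and the values also converge linearly (Proposition 3.2).

The lower bounds share one mechanism. Softening changes the weight of a remote mode of the target. With a Dirac start, the paths can simply be reweighted. With a random start, the initial law must be preserved, so some starting points must be reassigned to another mode. The hard bridge almost never makes these assignments, and so they are expensive in relative entropy.

Csiszár divergences do not satisfy the pointwise domination condition [16, Assumption 3.2(ii)]. Our examples therefore do not contradict the theorems proved under that condition. They show how far the linear rate of [16, Remark 4.3] can be carried to the general initial laws studied in that paper.

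### 1.2 Closely Related Literature

Convergence without a rate, for a Dirac start and the entropy penalty, is proved in [12]. Two later works obtain global estimates with a random start, both with exponent $1/2$.

Bayraktar, Ding and Horikawa [1] treat the entropy penalty with a kinetic mean-field reference. They bound the $W_1$ distance between the soft and hard path laws by $Ck^{-1/2}$, using the stability theory of Eckstein and Nutz [11]. Boutayeb and Missaoui [4] bound the $L^2$ control error by $Ck^{-1/2}$ on the torus, for a Sinkhorn penalty under a source condition. For the Brownian reference and Csiszár penalties, we obtain an exponent strictly above $1/2$ for every sub-Gaussian pair, and we show that no exponent above $1/2$ serves all such pairs. Our lower bounds concern (1.2), and do not settle the question on $W_1$ raised in [1].

Transport penalties are studied by Jiang, Xu and Zhang [14]. Closed forms for entropy penalties with two Gaussian marginals are given by Janati et al. [13].

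Stability of Schrödinger potentials is known with Lipschitz rates on compact domains [5], and qualitatively on unbounded ones [19]. The estimates of [6, 10] use pointwise bounds on the Hessian of a potential, which is a conditional covariance. Such bounds are unavailable for our targets, so we integrate the Hessian by parts. Delalande and Mérigot [9] make a related use of convexity in unregularized transport.

Several other ingredients are borrowed. The optimality condition in Lemma 3.1 is the usual one for unbalanced entropic transport [7, 12], and the use of Jensen's inequality to bound potentials follows [17, 18]. Identity (2.5) is the cyclical invariance of Bernton, Ghosal and Nutz [2]. Testing on level sets and iterating is Stampacchia's method [20].

Section 2 fixes the setting, and Section 3 proves estimates that are uniform in $k$. Section 4 treats stability and convergence on bounded sets. Sections 5 and 6 establish the thresholds.

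## 2 Preliminary

The scaling $X_t\mapsto X_{Tt}/\sqrt T$ preserves (1.2), so we take $T=1$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^d$, and let $H(\cdot\|\cdot)$ be relative entropy. Constants $c,C>0$ may change from line to line and may depend on the data, but never on $k\ge1$.

The following is in force throughout.

**Assumption 2.1.**

(i) $\int e^{c|x|^2}d\nu<\infty$ for some $c>0$.

(ii) $\mu$ has a finite second moment and a density $f$ with $|\log f(y)|\le C\langle y\rangle^2$.

(iii) $G(\mu')=\int F(d\mu'/d\mu)\,d\mu$. Here $F:(0,\infty)\to[0,\infty)$ is convex and $C^2$, with $F(1)=0$ and $F''(1)>0$. We set $F(0)=F(0+)$.

Condition (ii) is a weaker form of [16, Assumption 5.4(i)]. Controls of finite energy produce absolutely continuous terminal laws, so (iii) defines $G$ wherever it is needed.

**Reduction to the endpoints.** The endpoint law of the uncontrolled process is
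$$
P(dx,dy)=e^{x\cdot y-|x|^2/2}\,\nu(dx)\mathcal N(dy).
$$
For a function $\psi$, set
$$
\Phi[\psi](x)=\log\int e^{x\cdot y+\psi(y)}\mathcal N(dy),\qquad
\pi[\psi]=e^{x\cdot y+\psi(y)-\Phi[\psi](x)}\nu(dx)\mathcal N(dy). \tag{2.1}
$$

We recall the standard facts that we use [8, 15, 18]. Exactly one coupling of $\nu$ and $\mu$ has the form (2.1). We denote it by $\pi=\pi[\psi]$ and put $\Phi=\Phi[\psi]$. It minimizes $H(\cdot\|P)$ among couplings, with finite value $V$.

The SCSBP is equivalent to minimizing
$$
H(\pi'\|P)+kG(\mu') \tag{2.2}
$$
over laws $\pi'$ with first marginal $\nu$, where $\mu'$ is the second marginal of $\pi'$. Denote the value by $V^k$. In both problems, the optimal path law joins the endpoints by Brownian bridges. The feedback associated with $\pi[\psi]$ is
$$
\nabla\log h(t,x),\qquad h(t,x)=\mathbb E\,e^{\psi(x+W_{1-t})}.
$$
Consequently, if $\pi_k$ minimizes (2.2), Girsanov's theorem gives
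$$
\mathcal E_k^2=2H_k,\qquad H_k:=H(\pi_k\|\pi). \tag{2.3}
$$

**Two elementary tools.** The entropy inequality for probability measures $Q',Q$ is
$$
\int\varphi\,dQ'\le H(Q'\|Q)+\log\int e^\varphi dQ. \tag{2.4}
$$
The product form (2.1) gives, for Borel sets $A,A',B,B'$,
$$
\pi(A\times B')\,\pi(A'\times B)=\int_{A\times B}\int_{A'\times B'}e^{-(x-x')\cdot(y-y')}\,\pi(dx',dy')\,\pi(dx,dy). \tag{2.5}
$$

## 3 Existence of Optimal Policies and Uniform Estimates

We first describe the soft bridge and its terminal density.

**Lemma 3.1.** *Problem (2.2) has a unique minimizer $\pi_k$. Its second marginal is $\mu_k=r_k\mu$ with $r_k>0$, and*
$$
\pi_k=\pi[\psi_k],\qquad \psi_k=-kF'(r_k). \tag{3.1}
$$
*The functions $\Phi$ and $\Phi_k:=\Phi[\psi_k]$ are $\nu$-integrable, and $|\int\Phi_k\,d\nu|\le C$. Moreover,*
$$
|\psi|+|\psi_k|+|\log r_k|\le C\langle y\rangle^2, \tag{3.2}
$$
$$
\int_{\{r_k\ge\lambda\}}e^{c|y|^2}d\mu_k\le Ce^{k|F'(\lambda)|}\qquad(0<\lambda\le1), \tag{3.3}
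$$
$$
|r_k\wedge2-1|\le C\min\{1,\langle y\rangle^2/k\},\qquad \int_{\{r_k>2\}}\langle y\rangle^2d\mu_k\le Ce^{-ck}. \tag{3.4}
$$

*Proof. Step 1: the minimizer.* Sublevel sets of $H(\cdot\|P)$ are weakly compact in $L^1(P)$. The functional (2.2) is strictly convex, and it is lower semicontinuous by Fatou's lemma. Hence $\pi_k$ exists and is unique. Comparison with $\pi$ gives $H(\pi_k\|P)\le V$. By (2.4) with $\varphi=|y-x|^2/4$, the second moments of $\mu_k$ are bounded.

The density $\varrho=d\pi_k/dP$ is positive. Indeed, passing to $(1-s)\pi_k+s\pi$ does not increase the penalty, and changes the entropy by at most $\pi(\varrho=0)\,s\log s+O(s)$. This would be negative for small $s$ if $\pi(\varrho=0)>0$.

Let $\zeta$ be bounded, vanish unless $1/n\le r_k(y)\le n$, and satisfy $\mathbb E_{\pi_k}[\zeta\,|\,X]=0$. Differentiating (2.2) along $(1+s\zeta)\pi_k$ gives
$$
\int\zeta\,\big(\log\varrho+kF'(r_k(y))\big)\,d\pi_k=0.
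$$
As $\zeta$ and $n$ are arbitrary, $\log\varrho+kF'(r_k(y))$ depends only on $x$. This proves (3.1).

*Step 2: bounds up to a constant.* Let $\pi'=\pi[\psi']$ be either $\pi$ or $\pi_k$, with second marginal $\mu'=r\mu$. Put $\Phi'=\Phi[\psi']$ and $\Psi(y)=\log\int e^{x\cdot y-\Phi'(x)}d\nu$. Then
$$
\pi'=e^{x\cdot y-\Phi'-\Psi}\,\nu\otimes\mu',\qquad \psi'+\Psi=\log r+\log\frac{d\mu}{d\mathcal N}.
$$
Restricting their defining integrals to bounded sets shows that the negative parts of $\Phi'$ and $\Psi$ grow at most linearly. Since $H(\pi'\|\nu\otimes\mu')\ge0$, both functions are integrable, and their means $a=\int\Phi'd\nu$ and $a'=\int\Psi d\mu'$ satisfy
$$
a+a'\le\int x\cdot y\,d\pi'\le C.
$$
Let $\bar x,\bar y$ be the means of $\nu,\mu'$. Jensen's inequality gives $\Psi(y)\ge\bar x\cdot y-a$ and $\Phi'(x)\ge x\cdot\bar y-a'$. The second bound and Assumption 2.1(i) give
$$
\Psi(y)\le a'+\log\int e^{x\cdot(y-\bar y)}d\nu\le-a+C\langle y\rangle^2.
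$$
Thus, with $A$ independent of $k$,
$$
|\log r-\psi'+a|\le A\langle y\rangle^2. \tag{3.5}
$$
For $\pi'=\pi$ we have $r=1$, and this bounds $\psi$.

*Step 3: the constant.* Take $\pi'=\pi_k$, and define
$$
\Theta=\log r_k+kF'(r_k),\qquad \ell=\frac{r_k-1}{r_k+1}.
$$
These functions have the same sign, and $|\ell|\asymp\min\{1,|\Theta|/k\}$ by Assumption 2.1(iii). Also $\int\ell\,d(\mu+\mu_k)=0$.

If $|a|$ is large, the set $\{A\langle y\rangle^2\le|a|/2\}$ has $\mu$-measure at least $1/2$. On this set, (3.5) shows that $\ell$ has the sign of $-a$ and that $|\ell|\ge c\min\{1,|a|/k\}$. Wherever $\ell$ has the opposite sign, both $|a|$ and $|\Theta|$ are at most $A\langle y\rangle^2$. The second moment bounds now give
$$
\min\{1,|a|/k\}\le C\min\{1/k,1/|a|\}.
$$
Hence $|a|\le C$. The two terms of $\Theta$ have the same sign, so (3.2) follows from (3.5).

*Step 4: tails.* Restricting (2.1) to the unit ball gives $\Phi_k\ge-C\langle x\rangle$. Therefore
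$$
\mathbb E_{\pi_k}\big[e^{|Y|^2/4-\psi_k(Y)}\,\big|\,X=x\big]\le e^{C\langle x\rangle^2}.
$$
For small $\varepsilon\in(0,1)$, conditional Jensen and Assumption 2.1(i) give $\int e^{\varepsilon(|y|^2/4-\psi_k)}d\mu_k\le C$. On $\{r_k\ge\lambda\}$ we have $\psi_k\le k|F'(\lambda)|$, which proves (3.3).

Finally, $|F'(r)|\ge c|r\wedge2-1|$ for all $r>0$. With (3.1) and (3.2), this proves the first part of (3.4), and shows that $\langle y\rangle^2\ge ck$ on $\{r_k>2\}$. The second part follows from (3.3) with $\lambda=1$, since $F'(1)=0$. ∎

If $\mu$ has a finite moment of order $p\ge2$, then (3.4) gives, for each $q\ge1$,
$$
\int|r_k\wedge2-1|^qd\mu\le Ck^{-\min\{q,p/2\}}. \tag{3.6}
$$
In particular, we always have $\|\mu_k-\mu\|_{\rm TV}\le C/k$.

**Proposition 3.2.** *If $\mu$ has a finite moment of order $p\ge2$, then*
$$
H(\mu_k\|\mu)^{1/2}\le Ck^{-\min\{1,p/4\}}.
$$
*If $p\ge4$, then also $0\le V-V^k\le C/k$.*

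*Proof.* Use $r\log r-r+1\le(r-1)^2$ for $r\le2$, and $r\log r-r+1\le r\log r$ for $r>2$. The first claim follows from (3.2), (3.4) and (3.6). For the second, note that
$$
V\ge V^k\ge H(\pi_k\|P)=H_k+V+\int\psi\,d(\mu_k-\mu).
$$
When $p\ge4$, the last integral is $O(1/k)$ by (3.2) and (3.4). ∎

## 4 Stability of the Potentials and Convergence on Bounded Sets

Let $b_k$ be a median of $\psi_k-\psi$ under $\mu$. By (3.2), $|b_k|\le C$. Suppressing $k$ from the notation, define
$$
v=\psi_k-\psi-b_k,\qquad u=\Phi_k-\Phi-b_k,\qquad w(x,y)=v(y)-u(x).
$$
Then $\pi_k=e^w\pi$ and $|v|\le C\langle y\rangle^2$. Moreover,
$$
H_k=\int v\,d\mu_k-\int u\,d\nu\le H_k+H(\pi\|\pi_k)=\int v\,d(\mu_k-\mu). \tag{4.1}
$$
For $t\in\mathbb R$, consider the pairs $(x,y)$ that are separated by the level $t$:
$$
\Gamma_t^+=\{u\wedge v\le t<u\vee v\},\qquad \Gamma_t^-=\{u\wedge v<t\le u\vee v\}.
$$

**Lemma 4.1.** *For every $t$,*
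$$
\int_{\Gamma_t^+}|e^w-1|\,d\pi=(\mu_k-\mu)(v>t),\qquad
\int_{\Gamma_t^-}|e^w-1|\,d\pi=(\mu-\mu_k)(v<t).
$$
*In particular, both integrals are at most $C/k$.*

*Proof.* Integrate $\mathbf 1_{\{v>t\}}-\mathbf 1_{\{u>t\}}$ against $\pi_k-\pi=(e^w-1)\pi$. The first marginals agree, so the result is $(\mu_k-\mu)(v>t)$. The test function vanishes off $\Gamma_t^+$, and on $\Gamma_t^+$ it equals the sign of $w$. For the second identity, use $\mathbf 1_{\{v\ge t\}}-\mathbf 1_{\{u\ge t\}}$. ∎

We shall combine this lemma with the inequality $|e^w-1|\ge\frac12\min\{1,|w|\}$.

**Lemma 4.2.** *For every $\varepsilon>0$ there is $K$ such that, for all $k\ge K$,*
$$
\nu(|u|>K/k)+\mu(|v|>K/k)\le\varepsilon.
$$

*Proof.* Put $s=K/(2k)$. By Lemma 4.1 at the levels $0$ and $\pm s$, each of the rectangles
$$
\{u>s\}\times\{v\le0\},\qquad \{u<-s\}\times\{v\ge0\},\qquad \{|u|\le s\}\times\{|v|>2s\}
$$
has $\pi$-measure at most $C/K$. Since $\nu\otimes\mu\ll\pi$, their $\nu\otimes\mu$-measures tend to zero as $K\to\infty$, uniformly in $k\ge K$. Zero is a median of $v$, so the first two rectangles show that $\nu(|u|>s)$ is small. The third then shows that $\mu(|v|>2s)$ is small. ∎

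These lemmas give the conclusion of [16, Theorem 6.4] for our penalties, with no Gaussian upper envelope on the target.

**Theorem 4.3.** *Suppose that $\nu$ has full support. For every $R>0$ there is $C_R$ such that, for all large $k$,*
$$
\sup_{|x|\le R}\int_0^1|\widehat\alpha^k(t,x)-\widehat\alpha(t,x)|\,dt\le\frac{C_R}k.
$$

*Proof.* Take $K$ from Lemma 4.2, and put $s=K/k$ and $S=\{|u|\le s\}$. If $x\in S$ and $|v(y)|>s$, then $(x,y)\in\Gamma_s^+\cup\Gamma_{-s}^-$. Since $|e^v-1|\le e^u|e^w-1|+|e^u-1|$, Lemma 4.1 gives
$$
\int_{S\times\mathbb R^d}|e^v-1|\,d\pi\le C/k.
$$
Each of the $2^d$ sets $\{\pm x_1>R,\dots,\pm x_d>R\}$ has positive $\nu$-measure. If $\varepsilon$ in Lemma 4.2 is small enough, the integral of $e^{-\Phi}d\nu$ over its intersection with $S$ is at least some $c_R>0$. For each $y$, we have $x\cdot y\ge R|y|$ on one of these sets. Hence $\int_Se^{x\cdot y-\Phi}d\nu\ge c_Re^{R|y|}$, and so
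$$
\int e^{R|y|}|e^v-1|e^\psi d\mathcal N\le\frac{C_R}k,\qquad \int e^{R|y|}e^\psi d\mathcal N\le C_R. \tag{4.2}
$$
Exchanging the roles of the two variables gives $\int e^{R|x|}|e^{-u}-1|e^{-\Phi}d\nu\le C_R/k$. Now
$$
r_k(y)=e^{v(y)}\,\frac{\int e^{x\cdot y-\Phi-u}d\nu}{\int e^{x\cdot y-\Phi}d\nu}.
$$
Together with (3.4), this shows that $|v|\le C_R/k$ almost everywhere on $\{|y|\le R\}$ for large $k$. These estimates hold for every $R$.

Let $h$ and $h^k$ be the backward heat extensions of $e^\psi$ and $e^{\psi+v}$. For $|x|\le R$ and $|y|>R+1$, the heat kernel and its gradient are bounded by $C_Re^{(R+1)|y|-|y|^2/2}$, uniformly in time. Split the heat integrals at $|y|=R+1$, using the pointwise bound on $v$ inside and (4.2) outside. For $|x|\le R$ this gives
$$
|h^k-h|+\sqrt{1-t}\,|\nabla h^k-\nabla h|\le C_R/k.
$$
In the same way, (3.2) and (4.2) give $h\ge c_R$ and $\sqrt{1-t}\,|\nabla h|\le C_R$. Thus $|\nabla\log h^k-\nabla\log h|\le C_R/(k\sqrt{1-t})$ for large $k$. Integrating in $t$ finishes the proof. ∎

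**Proposition 4.4.** *If $\mu\ne\nu*\mathcal N$, then $\liminf_{k\to\infty}k\,\mathcal E_k>0$.*

*Proof.* Suppose that $k\mathcal E_k\to0$ along a subsequence. By (2.3) and Pinsker's inequality, $k(r_k-1)\to0$ in $L^1(\mu)$. By (3.1), $\psi_k\to0$ in probability. By Lemma 4.2, $\psi_k-\psi-b_k\to0$ in probability as well. Hence $\psi$ is constant, so $\pi=P$ and $\mu=\nu*\mathcal N$. ∎

## 5 Sharp Rates under Dirac and Gaussian Initial Distributions

### 5.1 The Upper Bounds

For $\nu=N(0,\sigma^2I)$, let $\|\cdot\|_q$ and $\|\cdot\|_{1,q}$ be the norms of $L^q(\nu)$ and $W^{1,q}(\nu)$. We need three facts, valid for $2\le q<\infty$.

- **Poincaré's inequality.** We have $\|\varphi-\int\varphi\,d\nu\|_q\le C\|\nabla\varphi\|_q$.

- **Hardy's inequality.** We have $\|\langle x\rangle\varphi\|_q\le C\|\varphi\|_{1,q}$. This follows from Young's inequality and the identity
$$
\sigma^{-2}\int|x|^q|\varphi|^qd\nu=\int\operatorname{div}\big(x|x|^{q-2}|\varphi|^q\big)\,d\nu,\qquad\varphi\in C_c^\infty.
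$$

- **Meyer's inequality** [3, Chapter 5]. Let $\mathcal L=\Delta-\sigma^{-2}x\cdot\nabla$. If $g\in L^q(\nu)$ has mean zero, then $Z=\nabla(-\mathcal L)^{-1}g$ satisfies
$$
\|Z\|_{1,q}\le C\|g\|_q,\qquad \int\varphi g\,d\nu=\int\nabla\varphi\cdot Z\,d\nu\quad\text{for all }\varphi\in W^{1,2}(\nu). \tag{5.1}
$$

**Theorem 5.1.** *Suppose that $\mu$ has a finite moment of order $p\ge2$.*

(i) *If $\nu$ is a Dirac mass, then $\mathcal E_k\le Ck^{-\min\{1,p/4\}}$.*

(ii) *If $\nu=N(0,\sigma^2I)$ with $\sigma>0$, then $\mathcal E_k\le Ck^{-\min\{1,(p-1)/4\}}$.*

*Proof.* In case (i), $H_k=H(\mu_k\|\mu)$, and Proposition 3.2 applies. For (ii), set
$$
q=\frac{2p}{p-1},\qquad \bar r=r_k\wedge2+\int(r_k-2)_+d\mu,\qquad \delta=\|\bar r-1\|_{L^q(\mu)}.
$$
Then $\frac1p+\frac2q=1$, and $\bar r\mu$ is a probability measure. By (3.4) and (3.6), $\delta\le Ck^{-\min\{1,(p-1)/4\}}$. It suffices to prove
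$$
H_k\le C\delta^2+Ce^{-ck}. \tag{5.2}
$$

*Step 1: reduction to the initial marginal.* Put $g(x)=\mathbb E_\pi[\bar r(Y)-1\,|\,X=x]$. Then $g\ge-1$, $\int g\,d\nu=0$ and $\|g\|_q\le\delta$. By (3.4), replacing $r_k$ by $\bar r$ in the first equality of (4.1) costs at most $Ce^{-ck}$. Thus
$$
H_k\le\int w\bar r\,d\pi+\int ug\,d\nu+Ce^{-ck}.
$$
Since $\int e^wd\pi=1$, inequality (2.4) bounds the first integral by $H(\bar r\mu\|\mu)\le\int(\bar r-1)^2d\mu\le\delta^2$. Hence
$$
H_k\le\delta^2+\int ug\,d\nu+Ce^{-ck}. \tag{5.3}
$$

*Step 2: interpolation of the potentials.* For $s\in[0,1]$, let $\Phi^s=\Phi[\psi+sv]$, so that $u=\Phi^1-\Phi^0$. The function $\Phi^s(x)$ is convex in $s$ and in $x$. It is finite for almost every $x$, hence for every $x$, and is therefore smooth in $x$. We claim that
$$
\sup_{0\le s\le1}\|\Phi^s\|_{1,p}\le C. \tag{5.4}
$$

The $p$-th moments of $\mu_k$ are bounded, by (3.3) and the inequality $\mu_k\le\mu+\mathbf 1_{\{r_k\ge1\}}\mu_k$. Hence $\nabla\Phi^0=\mathbb E_\pi[Y|X]$ and $\nabla\Phi^1=\mathbb E_{\pi_k}[Y|X]$ are bounded in $L^p(\nu)$. The means of $\Phi^0$ and $\Phi^1$ are bounded by Lemma 3.1. The Poincaré and Hardy inequalities give $\|\langle x\rangle\Phi^s\|_p\le C$ for $s=0,1$. This bound extends to all $s$, because
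$$
-C\langle x\rangle\le\Phi^s\le\max\{\Phi^0,\Phi^1\}.
$$
On the shell $n-1\le|x|<n$, convexity gives
$$
|\partial_i\Phi^s(x)|\le n\big(|\Phi^s(x)|+|\Phi^s(x+e_i/n)|+|\Phi^s(x-e_i/n)|\big).
$$
These shifts change $\langle x\rangle$ and the Gaussian density by bounded factors, and the shifted shells have bounded overlap. Thus $\|\nabla\Phi^s\|_p\le C\|\langle x\rangle\Phi^s\|_p$, which proves (5.4).

*Step 3: a decomposition of $u$.* Let $\pi_x^s$ be the probability measure proportional to $e^{x\cdot y+\psi+sv}\mathcal N(dy)$. Taking moments under $\pi_x^s$, we have
$$
\partial_s^2\Phi^s=\operatorname{Var}(v),\qquad \partial_s\nabla\Phi^s=\operatorname{Cov}(Y,v),\qquad \Delta\Phi^s=\mathbb E|Y-\mathbb EY|^2.
$$
Differentiation is justified because $|v|\le C\langle y\rangle^2$, while $\pi_x^0$ and $\pi_x^1$ have all exponential moments. The conditional entropy $I(x)=H(\pi_x^1\|\pi_x^0)$ satisfies
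$$
I=\int_0^1s\,\partial_s^2\Phi^s\,ds,\qquad \int I\,d\nu=H_k.
$$
Write $u=\tilde u-D$, where
$$
\tilde u=2(\Phi^1-\Phi^{1/2}),\qquad D=\Phi^0+\Phi^1-2\Phi^{1/2}=\int_0^1\min\{s,1-s\}\,\partial_s^2\Phi^s\,ds.
$$
Then $0\le D\le I$. Using $g\ge-1$, (5.4), Markov's inequality and $q(1-1/p)=2$, we get
$$
-\int Dg\,d\nu\le\tfrac14H_k+\|D\|_p\,\nu\big(g<-\tfrac14\big)^{1-1/p}\le\tfrac14H_k+C\delta^2. \tag{5.5}
$$
Applying Cauchy–Schwarz first to the covariance and then in $s$, we also obtain
$$
|\nabla\tilde u|^2\le8I\int_{1/2}^1\Delta\Phi^s\,ds. \tag{5.6}
$$

*Step 4: integration by parts.* Take $Z$ from (5.1). We claim that
$$
\int|Z|^2\Delta\Phi^s\,d\nu\le C\|\nabla\Phi^s\|_p\,\|Z\|_q\big(\|\langle x\rangle Z\|_q+\|\nabla Z\|_q\big)\le C\delta^2. \tag{5.7}
$$
For a smooth compactly supported field, the left side equals
$$
\int\nabla\Phi^s\cdot\big(\sigma^{-2}x|Z|^2-\nabla|Z|^2\big)d\nu,
$$
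and the first inequality is Hölder's. It extends to $W^{1,q}(\nu)$ by density, Hardy's inequality and Fatou's lemma, since $\Delta\Phi^s\ge0$. The second inequality follows from Hardy's inequality, (5.1) and (5.4).

By (5.1), (5.6) and (5.7),
$$
\int\tilde ug\,d\nu=\int\nabla\tilde u\cdot Z\,d\nu\le C\delta\sqrt{H_k}\le\tfrac14H_k+C\delta^2.
$$
Insert this and (5.5) into (5.3). Since $H_k$ is finite by (4.1), we obtain (5.2). ∎

### 5.2 The Lower Bounds

One Gaussian mixture attains both exponents, up to logarithms and for all large $k$.

**Theorem 5.2.** *Fix $p\ge2$ and $d\ge1$. Let*
$$
\mu=m_0N(0,I)+\sum_{j\ge1}m_jN(8^je_1,I),\qquad m_j=j^{-2}8^{-pj},\qquad m_0=1-\sum_{j\ge1}m_j.
$$
*This law satisfies Assumption 2.1(ii) and has a finite $p$-th moment. For every penalty satisfying Assumption 2.1(iii), the following hold for all large $k$.*

(i) *If $\nu$ is a Dirac mass, then $\mathcal E_k\ge c\,k^{-p/4}(\log k)^{-1}$.*

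(ii) *If $\nu=N(0,\sigma^2I)$ with $\sigma>0$, then $\mathcal E_k\ge c\,k^{-(p-1)/4}(\log k)^{-5/4}$.*

*Proof.* The density of $\mu$ is bounded, and is at least $m_0$ times the standard Gaussian density. The $p$-th moment is finite because $\sum j^{-2}<\infty$.

Fix a small $c_0>0$, and let $R=8^j$ be the smallest power of $8$ with $k\le c_0R^2$. Then $R\asymp\sqrt k$. Put $B=\{y_1>R/2\}$ and $m=\mu(B)$. We have
$$
m\asymp R^{-p}(\log R)^{-2},\qquad \mu(R/4\le y_1\le R/2)\le Ce^{-cR^2}. \tag{5.8}
$$
Apply (3.3) with $\lambda=1/5$. If $c_0$ is small enough and $k$ is large, then
$$
\mu_k(B)\le\frac m5+C\exp\big(k|F'(1/5)|-cR^2\big)\le\frac m4. \tag{5.9}
$$
Relative entropy dominates the squared Hellinger distance, so
$$
H_k\ge\big(\sqrt{\mu(B)}-\sqrt{\mu_k(B)}\big)^2\ge m/4.
$$
This proves (i).

For (ii), choose $z'<z$ such that $\nu(x_1>z)=m/2$ and $\nu(x_1>z')=3m/4$. Then $z\le C\sqrt{\log R}$. The Gaussian hazard rate on $[z',z]$ is at most $C(1+z)$, and its integral over this interval is $\log(3/2)$. Hence
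$$
z-z'\ge c/\sqrt{\log R}.
$$
Let $E=\{x_1>z,\ y_1\le R/2\}$. By (5.9), $\pi_k(E)\ge m/4$. We show that $\pi(E)$ is much smaller.

Both marginals are products over the coordinates. By uniqueness, $\pi$ is the product of the one-dimensional Schrödinger couplings. Identity (2.5) for the first coordinates gives
$$
\pi(x_1>z,\ y_1<R/4)\;\pi(x_1\le z',\ y_1>R/2)\le e^{-(z-z')R/4}.
$$
The second factor is at least $m-3m/4=m/4$. By (5.8), for large $k$,
$$
\pi(E)\le\frac4m\,e^{-(z-z')R/4}+Ce^{-cR^2}\le\exp\big(-cR/\sqrt{\log R}\big).
$$
Data processing for the partition $\{E,E^c\}$ now yields
$$
H_k\ge\pi_k(E)\Big(\log\frac{\pi_k(E)}{\pi(E)}-1\Big)\ge\frac{c\,mR}{\sqrt{\log R}}\ge c\,k^{-(p-1)/2}(\log k)^{-5/2}.
$$
This proves (ii). ∎

**Remark 5.3.** Take $4\le p<5$ in this example. From a Dirac start, $\mathcal E_k=O(1/k)$. From a Gaussian start of any positive variance, the values, the terminal laws and the feedbacks on every ball still converge linearly, but $\mathcal E_k$ does not.

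## 6 Sharp Rates for General Sub-Gaussian Marginals

We now allow the initial law to be multimodal too, as in transfer learning. Assume that
$$
M_0:=\int e^{|x|^2/(2\sigma_0^2)}d\nu+\int e^{|y|^2/(2\sigma_1^2)}d\mu<\infty, \tag{6.1}
$$
and put $\kappa=\sigma_0\sigma_1$. For $\kappa\ge3/2$, define
$$
\theta(\kappa)=\frac12+\frac1{2\kappa-1}.
$$
For the Brownian reference, the envelope conditions of [16, Assumptions 5.4 and 5.8] imply (6.1) for all $\sigma_0,\sigma_1>1$. They therefore lie strictly inside the linear regime found below.

### 6.1 The Upper Bound

The next lemma bounds from below the mass that the bridge exchanges between a rare event and a typical one.

**Lemma 6.1.** *Assume (6.1), and let $\gamma>\kappa+\frac12$. There is $c>0$ such that, whenever $\pi(A'\times B')\ge\frac12$,*
$$
\pi(A\times B')+\pi(A'\times B)\ge c\,\pi(A\times B)^\gamma.
$$

*Proof.* Let $m=\pi(A\times B)>0$. Let $(X,Y)$ and $(X',Y')$ be independent, with law $\pi$ conditioned on $A\times B$ and on $A'\times B'$, respectively. Jensen's inequality gives $\mathbb E|X|^2\le2\sigma_0^2\log(M_0/m)$, and similar bounds for the other three variables. Thus
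$$
\mathbb E[(X-X')\cdot(Y-Y')]\le2\kappa\Big(\sqrt{\log(M_0/m)}+\sqrt{\log(2M_0)}\Big)^2\le(2\gamma-1)\log\frac1m+C.
$$
By (2.5) and Jensen's inequality, $\pi(A\times B')\,\pi(A'\times B)\ge cm^{2\gamma}$. The claim follows from the arithmetic–geometric mean inequality. ∎

**Theorem 6.2.** *Assume (6.1). If $\kappa<3/2$, then $\mathcal E_k\le C/k$. If $\kappa\ge3/2$, then $\mathcal E_k\le C_\theta k^{-\theta}$ for every $\theta<\theta(\kappa)$.*

*Proof.* It suffices to consider large $k$. Fix $\gamma>\max\{1,\kappa+\frac12\}$ and $\eta\in(0,1)$. Set
$$
\beta=\frac1{\gamma-1+\eta},\qquad M(t)=\pi(|u|\vee|v|>t)+k^{-\beta}.
$$
All moments of $\mu$ are finite. By (3.4) and Hölder's inequality, every Borel set $B$ satisfies
$$
|(\mu_k-\mu)(B)|\le\frac Ck\big(\mu(B)+k^{-\beta}\big)^{1-\eta}. \tag{6.2}
$$
By Lemma 4.2, there is $K$ such that $A'\times B'=\{|u|\le K/k\}\times\{|v|\le K/k\}$ has $\pi$-measure at least $1/2$.

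Let $K/k\le t\le1$ and $E=\Gamma_{2t}^+\cap\{|w|>t\}$. Lemma 4.1 and (6.2) give
$$
\pi(E)\le\frac{C\,M(t)^{1-\eta}}{kt}.
$$
Put $A=\{u>2t\}$ and $B=\{v>2t\}$. The disjoint rectangles $A\times B'$ and $A'\times B$ lie in $E$. By Lemma 6.1, $\pi(A\times B)\le C\pi(E)^{1/\gamma}$. Since $\{u\vee v>3t\}\subset(A\times B)\cup E$ and $\gamma>1$, we get $\pi(u\vee v>3t)\le C\pi(E)^{1/\gamma}$. The same argument with $\Gamma_{-2t}^-$ bounds the lower tail. Therefore
$$
M(3t)\le C\Big(\frac{M(t)^{1-\eta}}{kt}\Big)^{1/\gamma}+k^{-\beta}.
$$
By the choice of $\beta$, the function $U(t)=(kt)^\beta M(t)$ satisfies
$$
U(3t)\le C\,U(t)^{(1-\eta)/\gamma}+C\qquad(K/k\le t\le1).
$$
Also $U\le C$ on $(0,3K/k]$. The supremum of $U$ on $(0,3]$ is finite and $(1-\eta)/\gamma<1$, so this supremum is bounded independently of $k$. In particular,
$$
\mu(|v|>t)\le C(kt)^{-\beta}\qquad(0<t\le1). \tag{6.3}
$$

By (4.1) and (3.4), $H_k\le Ck^{-1}\int|v|\langle y\rangle^2d\mu+Ce^{-ck}$. Since $|v|\le C\langle y\rangle^2$, Hölder's inequality gives
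$$
\int|v|\langle y\rangle^2d\mu\le\int_0^1\!\!\int_{\{|v|>t\}}\langle y\rangle^2d\mu\,dt+C\int_{\{|v|>1\}}\langle y\rangle^4d\mu\le C\int_0^1\mu(|v|>t)^{1-\eta}dt.
$$
If $b:=\beta(1-\eta)\ne1$, then (6.3) yields
$$
H_k\le Ck^{-1-\min\{1,b\}}.
$$
When $\kappa<3/2$, we can choose $\gamma$ and $\eta$ so that $b>1$. Otherwise, $b$ can be taken arbitrarily close to $2/(2\kappa-1)$ from below. The result follows from (2.3). ∎

### 6.2 The Lower Bound

**Theorem 6.3.** *Let $d\ge1$, $\kappa=\sigma_0\sigma_1>3/2$ and $\theta>\theta(\kappa)$. There are laws $\nu,\mu$ satisfying (6.1), whose densities are smooth and bounded above and below by positive multiples of Gaussian densities, such that*
$$
\limsup_{k\to\infty}k^\theta\mathcal E_k=\infty
$$
*for every penalty satisfying Assumption 2.1(iii).*

*Proof.* We construct the bridge first, and take $\nu,\mu$ to be its marginals.

*Step 1: parameters and construction.* Put $\varsigma=\sqrt{\sigma_0/\sigma_1}$, and note that
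$$
2\theta(\kappa)=\frac{\frac12+\frac1{4\kappa}}{\frac12-\frac1{4\kappa}}.
$$
Choose $\tau$ slightly larger than $1/(4\kappa)$, then $N\ge1$ large and $\varepsilon>0$ small. With $n=N/(2N+1)$, we can arrange that
$$
\tau+\varepsilon<n,\qquad \frac{\tau+\frac12+\varepsilon}{n-\tau-\varepsilon}<2\theta,\qquad L:=\frac{\varsigma^{-2}-1}2-\tau\ne0. \tag{6.4}
$$

Let $D_0$ be the unit ball, and let $\chi\in C_c^\infty(D_0;[0,1])$ be nonzero. For $j\ge1$, set $R_j=(j+2)!$, $D_j=R_je_1+D_0$ and $\chi_j=\chi(\cdot-R_je_1)$. Define
$$
\omega(\xi)=e^{-N|\xi|^2}+\sum_{j\ge1}e^{-\tau R_j^2}\chi_j(\xi).
$$
Let $(\xi,\xi')$ have density proportional to $e^{-|\xi-\xi'|^2/2}\omega(\xi)\omega(\xi')$. Let $\pi$ be the law of $(x,y)=(\varsigma\xi,\xi'/\varsigma)$, with marginals $\nu,\mu$. Since $x\cdot y=\xi\cdot\xi'$, this law has the form (2.1), with
$$
\psi(y)=\log\omega(\xi')+\tfrac12(\varsigma^{-2}-1)|\xi'|^2. \tag{6.5}
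$$

*Step 2: the marginals and the exchanged mass.* Each of $\xi,\xi'$ has density proportional to $\omega\omega^*$, where $\omega^*=e^{-|\cdot|^2/2}*\omega$. Clearly $ce^{-|\xi|^2}\le\omega^*(\xi)\le C$.

Write $R=R_j$ and let $j\to\infty$. On $D_j$, the $j$-th bump contributes an amount of order $e^{-\tau R^2}$ to $\omega^*$. The Gaussian term contributes $Ce^{-n|\xi|^2}$, and the other bumps lie at distance at least $(1-o(1))R$. All terms other than the $j$-th bump therefore contribute at most $e^{-(n-o(1))R^2}$.

It follows that the marginal density on $D_j$ is of order $e^{-2\tau R^2}(\chi_j+o(1))$. Off the balls $D_j$, $j\ge1$, it is at most $Ce^{-N|\xi|^2}$. Everywhere it is at least $ce^{-(N+1)|\xi|^2}$. Now
$$
\frac{|x|^2}{\sigma_0^2}=\frac{|\xi|^2}\kappa,\qquad \frac{|y|^2}{\sigma_1^2}=\frac{|\xi'|^2}\kappa,\qquad \min\{2\tau,N\}>\frac1{2\kappa}.
$$
Hence (6.1), the two-sided Gaussian bounds and Assumption 2.1(i)–(ii) hold. By uniqueness, $\pi$ is the Schrödinger coupling of its marginals.

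Let $B=\{y:\xi'\in D_j\}$, and let $\Gamma$ be the event that exactly one of $\xi,\xi'$ lies in $D_j$. The same estimates give
$$
\mu(B)\asymp e^{-2\tau R^2},\qquad \pi(\Gamma)\le e^{-(\tau+n-o(1))R^2}. \tag{6.6}
$$

Take $k=k_j=\lfloor e^{(n-\tau-\varepsilon)R^2}\rfloor$. By (6.4) and (2.3), it suffices to show that
$$
H_k>e^{-(\tau+\frac12+\varepsilon)R^2}\quad\text{for all large }j. \tag{6.7}
$$
Suppose that (6.7) fails along a subsequence, and restrict to it.

*Step 3: the soft bridge must change the mass of $B$.* Since $H_k=\int(we^w-e^w+1)\,d\pi$, we have $\pi(|w|>1)\le CH_k$. The law of $(\xi,\xi')$ dominates $e^{-(\tau+\frac12)R^2-CR}$ times the product measure
$$
\mathbf 1_{D_0}(\xi)\,d\xi\otimes\big(\mathbf 1_{D_0}+\chi_j\big)(\xi')\,d\xi'.
$$
Thus $\{|w|>1\}$ has product measure $o(1)$. By Fubini's theorem, its section at some $\xi\in D_0$ has measure $o(1)$.

By (3.2), $|v|\le C$ when $\xi'\in D_0$. Hence $|u|\le C$ at the chosen point $\xi$. It follows that $|v|\le C$ on $D_j$, outside a set of $\chi_j\,d\xi'$-measure $o(1)$.

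The conditional density of $\xi'$ given $B$ is at most $C(\chi_j+o(1))$. By (6.5) and the identity $\psi_k=\psi+v+b_k$, we conclude that $\psi_k/R^2\to L$ in probability under $\mu(\cdot\,|B)$. These ratios are bounded on $B$ by (3.2), and $R^2/k\to0$. Inverting (3.1) near $r=1$ gives
$$
\frac{k(r_k-1)}{R^2}\longrightarrow-\frac L{F''(1)}\ne0,
$$
boundedly and in probability under $\mu(\cdot\,|B)$. Consequently, for large $j$,
$$
|(\mu_k-\mu)(B)|\ge\frac{\mu(B)}k\ge c\,e^{-(\tau+n-\varepsilon)R^2}. \tag{6.8}
$$

*Step 4: this change must pass through $\Gamma$.* The first marginals of $\pi_k$ and $\pi$ agree, so
$$
|(\mu_k-\mu)(B)|=\Big|\int\big(\mathbf 1_{\{\xi'\in D_j\}}-\mathbf 1_{\{\xi\in D_j\}}\big)\,d(\pi_k-\pi)\Big|\le\pi_k(\Gamma)+\pi(\Gamma).
$$
By (2.4) with $\varphi=\mathbf 1_\Gamma$, the right side is at most $H_k+e\,\pi(\Gamma)$. By (6.6) and the failure of (6.7), this is at most $e^{-(\tau+n-o(1))R^2}$, which contradicts (6.8). ∎

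Since $\theta(\kappa)\to1/2$ as $\kappa\to\infty$, no estimate $\mathcal E_k=O(k^{-1/2-\varepsilon})$ with a fixed $\varepsilon>0$ holds for all smooth marginals with two-sided Gaussian bounds.

## 7 Conclusion

For smooth Csiszár penalties, the linear rate of [16] holds on bounded sets with only two moments of the target. Along the trajectories, a random start has a definite cost. A Gaussian initial law requires exactly one more moment of the target than a Dirac one. A multimodal initial law can destroy the linear rate even under Gaussian tails, as soon as $\sigma_0\sigma_1>3T/2$.

We have not determined whether the exact bound $C/k$ holds at $\sigma_0\sigma_1=3T/2$, where Theorem 6.2 gives $k^{-1+o(1)}$. The thresholds for reference diffusions with a nonzero drift also remain open.
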